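# Bandit Problems with the Total Reward as a Side Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a $K$-armed Bernoulli bandit in which the player is told, before each pull, how many arms are about to pay but not which ones. This side observation makes the expected inferior sampling time bounded, and we determine the size of the bound for large $K$. When the inferior means fill an interval, the optimal inferior sampling time follows the Lai–Robbins law up to time $\exp(\log^2K/(2g))$ and is constant afterwards, to first order. Here $g$ is the growth rate of the Chebyshev polynomials of the interval at the best mean. We prove a lower bound, construct a scheme that attains it at all horizons, and find the exact constant in the minimax rate $K\log^2K$.

## I. Introduction

Bandit problems go back to Robbins [1], and their basic law is due to Lai and Robbins [2]: a rule that does well under every configuration must sample each inferior arm at least of order $\log t$ times. Wang, Kulkarni and Poor [3] showed that a side observation $X_t$ can stop this growth. In their *direct information* setting, the distribution of $X_t$ identifies the configuration. Learning can then be separated from control, and the expected inferior sampling time has a finite limit.

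How large is such a limit, and when does the separation take effect? We ask this for a side observation that needs no additional model: the total reward of all the arms. For Bernoulli arms, the total is exactly what remains of full information once the labels are removed. Its distribution identifies the means up to order.

Previous work does not answer the question. The asymptotic theory of structured bandits [4], [5] gives the coefficient of $\log t$, which is zero here. Bounded regret is known for several structured models [6]–[8]. In particular, if the best mean and a lower bound on the gap were known, $O(K)$ inferior pulls would suffice [6]. Sums of rewards appear as feedback in [9], [10], but there they replace the player's own reward and involve only arms that were pulled. The closest work is by Degenne, Garcelon and Perchet [11], in which free *labelled* samples arrive at rate $\epsilon$. They show, up to constants and $\log\log$ terms, that $\log t$ is replaced by $\log(1/\epsilon)$. We share their idea of an effective horizon. Our model has no small parameter that supplies this horizon, and finding it is the main task.

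The total has a Poisson binomial distribution. Matching the power sums of the parameters is known to make two such distributions close [12], [13], and estimating all the parameters can take exponentially many samples [14]. The pairing of moment matching with Chebyshev polynomials is borrowed from property estimation [15]. The new issue is the interaction of the total with the player's pulls.

Our results cover three settings.

1. **Fixed number of arms:** One rule has bounded expected inferior sampling time under every configuration.

2. **Many arms:** This is the main result. Let the best mean be $\theta^*$ and let the other means fill an interval $[a,b]$. Uniformly in $t$, the optimal expected inferior sampling time is
$$\min\Big\{\log t,\ \frac{\log^2K}{2g}\Big\}\sum_{i:\theta_i<\theta^*}\frac1{I(\theta_i,\theta^*)}+o(K\log^2K),\qquad g=\operatorname{arccosh}\frac{2\theta^*-a-b}{b-a}.$$
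To first order, the side observation is useless until $t_*=\exp(\log^2K/(2g))$, and exploration is unnecessary afterwards. The side observations alone need time at least $t_*^{2-o(1)}$ to reveal the best mean.

3. **Worst case:** If the best arm is known to lead by $\Delta$, the minimax limit is $(c(\Delta)+o(1))K\log^2K$, with an explicit $c(\Delta)$ of order $\Delta^{-5/2}$.

Section II gives the formulation and Section III recalls the classical bound. Sections IV–VI treat the three settings. The proofs are in the appendices.

## II. General Formulation

A configuration is a vector $C=(\theta_1,\dots,\theta_K)\in(0,1)^K$, with $K\ge2$. The rewards $Y_t^i$ are independent Bernoulli variables with means $\theta_i$. At time $t$ the player sees
$$X_t=Y^1_t+\dots+Y^K_t,$$
chooses an arm $\phi_t$, and sees its reward. Rules may be randomized.

All results also hold when $X_t$ is the total of an independent copy of the rewards. That version has the product form of [3], with $G_C$ the Poisson binomial law.

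Seeing $X_t$ never reverses the order of two arms. Indeed, $\mathsf P(Y_t^i=1,X_t=x)-\mathsf P(Y_t^j=1,X_t=x)$ equals $\theta_i-\theta_j$ times the probability that the remaining arms total $x-1$.

**TABLE I. Glossary**

| Notation | Description |
|---|---|
| $\theta^*$ | $\max_i\theta_i$ |
| $G_C$ | The distribution of $X_t$ |
| $p_k(C)$ | The power sum $\sum_i\theta_i^k$ |
| $T_i(t)$ | The number of pulls of arm $i$ up to time $t$ |
| $T_{inf}(t)$ | $\sum_{i:\theta_i<\theta^*}T_i(t)$, for $1\le t\le\infty$ |
| $L(C)$ | The limit $\mathsf E_C\{T_{inf}(\infty)\}$ |
| $\mathbf C_K(\Delta)$ | Configurations in which one mean exceeds all others by at least $\Delta$ |
| $I(\cdot,\cdot)$ | Kullback–Leibler information; numbers stand for Bernoulli laws, and $1/\infty=0$ |
| $\lambda$ | $\log K$ |

As in the classical theory, we must exclude rules that are tailored to one configuration.

**Definition 1 (Uniformly Good Families).** A family of rules, one for each $K$, is *good at gap $\Delta$* if $\sup_{C\in\mathbf C_K(\Delta)}L(C)\le\exp(o(\log^2K))$. It is *uniformly good* if this holds for every $\Delta>0$.

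Any bound that is polynomial in $K$ qualifies.

## III. Traditional Bandits

**Theorem 1 (Lai and Robbins [2]).** Suppose there is no side observation. If $\mathsf E_C\{T_{inf}(t)\}=o(t^\alpha)$ for all $C$ and all $\alpha>0$, then
$$\liminf_{t\to\infty}\frac{\mathsf E_C\{T_{inf}(t)\}}{\log t}\ge\sum_{i:\theta_i<\theta^*}\frac1{I(\theta_i,\theta^*)},$$
and some rule attains this bound.

The proof raises one inferior mean above $\theta^*$ and leaves the others alone. The total exposes such a change within $O(K)$ rounds. To conceal it for longer, the competing configuration must also move the other arms.

## IV. Fixed Number of Arms

### A. Formulation

The generating function of $X_t$ is $\prod_i(1-\theta_i+\theta_iw)$, so $G_C$ determines $C$ up to a permutation. We read this information through the power sums. From $k$ side observations $X_1,\dots,X_k$, form
$$W_j=\frac1j\operatorname{Re}\Big[\Big(\sum_{r=1}^je^{2\pi\mathrm ir/j}X_r\Big)^j\Big],\qquad Z_k=\frac{(-1)^{k-1}}{(k-1)!}\sum_{j=1}^ks(k,j)W_j,$$
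where $s(k,j)$ are the signed Stirling numbers of the first kind. The statistic $W_j$ comes from Good's formula for cumulants [16]. Lemma 1 shows that $Z_k$ is unbiased for $p_k(C)$.

### B. Scheme with Bounded $\mathsf E_C\{T_{inf}(t)\}$

**Theorem 2 (Bounded $\mathsf E_C\{T_{inf}(t)\}$).** Algorithm 2 has $L(C)<\infty$ for every $K$ and $C$. For each $\Delta>0$ and all large $K$, it has $L(C)\le2K^2$ on $\mathbf C_K(\Delta)$.

For $l\ge1$, put $k_l=\lceil4l\lambda\rceil$ and $n(l)=8k_l(4l^2k_l^3K)^{k_l}$.

> **Algorithm 1: Watch$(J)$**
> 1. Pull arm $J$ in every round. For each $l\ge1$, cut these rounds into consecutive *$l$-blocks* of length $n(l)$.
> 2. In each $l$-block, let $\bar Z$ be the average of $Z_{k_l}$ over disjoint runs of $k_l$ rounds. The block *objects* if $\max(\bar Z,0)^{1/k_l}$ exceeds its average reward by more than $2/l$.
> 3. Stop as soon as, for some $l$ and some $r\ge8(K+l+3)$, the first $r$ $l$-blocks are complete and more than half of them object.

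> **Algorithm 2**
> 1. Pull each arm $K$ times. Let $J$ be an arm with the best average in these pulls.
> 2. Run Watch$(J)$. If it stops, return to line 1.

The proof is in Appendix II.

*Note:* The reward family matters. With $K\ge3$ Gaussian arms of unit variance, two inferior means can be moved in opposite directions without changing the joint law of the total and the best arm's reward.

## V. Many Arms

### A. Formulation

For $a<b<z$, put
$$g(a,b;z)=\operatorname{arccosh}\frac{2z-a-b}{b-a},$$
and let $g=\infty$ when $a=b$. If $C$ has a unique best arm, let $a(C)$ and $b(C)$ be its smallest and largest inferior means. For $\theta^*\le z\le1$, define
$$B_t(C,z)=\min\Big\{\log t,\ \frac{\log^2K}{2g(a(C),b(C);z)}\Big\}\sum_{i:\theta_i<\theta^*}\frac1{I(\theta_i,z)}.$$

The lower bound concerns sequences $(C_K)$ of the following kind. The upper bound does not need this condition.

**Condition 1.** There are constants $0<a<b<\theta^*<1$ such that one arm of $C_K$ has mean $\theta^*$ and the others have means in $[a,b]$. The least number of means in a subinterval of $[a,b]$ of length $(\log K)^{-3}$ is $K^{1-o(1)}$.

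Examples:

- The inferior means are equally spaced in $[a,b]$.
- They are drawn independently from a density on $[a,b]$ that is bounded away from zero. The condition then holds almost surely.

### B. Lower Bound

**Theorem 3 ($K\log^2K$ Lower Bound).** Assume Condition 1 and let $0<\Delta<1-\theta^*$. Every family that is good at gap $\Delta$ satisfies, uniformly in $1\le t\le\infty$,
$$\mathsf E_{C_K}\{T_{inf}(t)\}\ge B_t(C_K,\theta^*+\Delta)-o(K\log^2K).$$
Every uniformly good family satisfies the same bound with $B_t(C_K,\theta^*)$.

The proof is in Appendix III. The intuition is as follows. By time $K^m$, the total reveals $\sum_iQ(\theta_i)$ for polynomials $Q$ of degree up to about $m$. If $|Q|\le1$ on $[a,b]$, an overlooked arm near $\theta^*$ adds at most about $e^{mg}$ to this sum. The player's own pulls determine the contribution of the other arms to within about $\sqrt K$. The overlooked arm therefore becomes visible when $e^{mg}\approx\sqrt K$, which happens at $K^m\approx t_*$.

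*Note 1:* Without the pulls, the uncertainty is $K$ in place of $\sqrt K$. Precisely, for each $\epsilon>0$ there are $z>\theta^*$ and configurations $\tilde C_K$ with best mean $z$ such that
$$t_*^{2-\epsilon}\,I(G_{C_K},G_{\tilde C_K})\to0.$$
This follows from Lemmas 3 and 4(a), with $\gamma$ close to $1$ and $z$ close to $\theta^*$. The optimal scheme below thus stops exploring long before the side observations alone could certify $\theta^*$.

*Note 2:* In Theorem 1, the cost of an arm does not depend on the other inferior arms. Here it does, since lowering $a$ lowers $g$. Very poor arms prolong the exploration of all the others.

*Note 3:* The $o(\log^2K)$ in Definition 1 cannot be relaxed to $O(\log^2K)$. Consider the rule that runs Watch$(1)$ and then Algorithm 2. By Lemma 2, it has $L(C)\le\exp(O(\log^2K))$ on $\mathbf C_K(\Delta)$, and $L(C)=o(1)$ there when arm 1 is best.

### C. Scheme Achieving the Lower Bound

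The scheme has one parameter $d\ge0$, a lower bound on the gap. The choice $d=0$ uses no prior knowledge. Put
$$\eta=1/\log\lambda,\qquad n_0=\lceil\lambda^{3/2}\rceil.$$
Let $\mathrm{Ch}_m$ be the Chebyshev polynomial of degree $m$. To *give up* means to discard all data and run Algorithm 2 forever. For $K$ below an absolute constant, the scheme gives up at once.

> **Algorithm 3**
>
> *Stage 1.*
> 1. Pull each arm $n_0$ times, obtaining averages $\hat\theta_i$. Let $J$ maximize $\hat\theta_i$. Pull $J$ another $K$ times, obtaining a new average $\bar\theta$.
> 2. Set $\hat a=\min_{i\ne J}\hat\theta_i-2\eta$, $\ \hat b=\max_{i\ne J}\hat\theta_i+2\eta$ and $\hat z=\min(\bar\theta+d,1)-\eta$. If $\hat z<\hat b+\eta$, give up.
> 3. Let $m$ be the least even integer with $m\,g(\hat a,\hat b;\hat z)\ge(\frac12+3\eta)\lambda$. Set $H=\lceil K^{(1+\eta)m}\rceil$.
>
> *Stage 2.* For $s=1,\dots,H$:
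>
> 4. Bring the number of Stage 2 pulls of each $i\ne J$ up to $n_i(s)=n_0+\lceil\log s/I(\hat\theta_i+2\eta,\hat z)\rceil$.
> 5. If the Stage 2 average of some $i\ne J$ exceeds $\hat\theta_i+2\eta$, give up. Otherwise pull $J$ once.
>
> *Stage 3.*
>
> 6. If $V-U>K^{1/2+2\eta}$, give up. Otherwise run Watch$(J)$, and give up if it stops.

The statistics $U$ and $V$ are two estimates of $\sum_{i\ne J}Q(\theta_i)$, where
$$Q(y)=\mathrm{Ch}_m\Big(\frac{2y-\hat a-\hat b}{\hat b-\hat a}\Big)=\sum_{k=0}^mc_ky^k.$$

- **$U$ uses the pulls of the other arms.** Let $S_i$ be the number of successes in the first $n_0$ Stage 2 pulls of arm $i$. Put $u_i=\sum_kc_k\binom{S_i}k/\binom{n_0}k$, and let $\bar u_i$ be $u_i$ clipped to $[-\sqrt K,\sqrt K]$. Then $U=\sum_{i\ne J}\bar u_i$.

- **$V$ uses the side observations.** Cut the $H$ pulls of $J$ into runs of $m$. From the side observations and the rewards $Y_1,\dots,Y_m$ of a run, form
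$$Z=(K-1)c_0+\sum_{k=1}^mc_k(Z_k-Y_1\cdots Y_k).$$
Divide the runs into $2\lceil4\lambda^3\rceil+1$ equal groups, discarding leftovers. Then $V$ is the median of the group averages of $Z$.

**Theorem 4 (Asymptotic Tightness).** Algorithm 3 has $L(C)<\infty$ for every $K$ and $C$. If $\Delta>0$ and $\Delta\ge d$, then uniformly in $C\in\mathbf C_K(\Delta)$ and $1\le t\le\infty$,
$$\mathsf E_C\{T_{inf}(t)\}\le B_t\big(C,\min(\theta^*+d,1)\big)+o(K\log^2K).$$
In particular, with $d=0$ the scheme is uniformly good and attains the second bound of Theorem 3 at all horizons simultaneously.

The proof is in Appendix IV.

## VI. Worst Case

**Theorem 5 (Minimax Limit).** For $0<\Delta<1/2$,
$$\inf_\phi\sup_{C\in\mathbf C_K(\Delta)}L(C)=(c(\Delta)+o(1))\,K\log^2K,$$
where
$$c(\Delta)=\sup_{0<b<1-2\Delta}\frac1{2\operatorname{arccosh}(1+4\Delta/b)\,I(b,b+2\Delta)}.$$
As $\Delta\to0$, we have $\Delta^{5/2}c(\Delta)\to\max_{0\le b\le1}b^{3/2}(1-b)/(8\sqrt2)\approx0.0164$.

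In the hardest configurations, almost every arm lies $\Delta$ below the best. A vanishing fraction is spread over the lower means, where it serves to conceal an overlooked arm. The proof is in Appendix V.

## VII. Conclusion

Observing the total reward makes the expected inferior sampling time bounded. With many arms, however, the conflict between learning and control persists in full for a quasi-polynomial time. The optimal scheme ends it by checking the total against its own pulls.

**TABLE II. Summary**

| Setting | Assumption | Limit $L(C)$ |
|---|---|---|
| Fixed $K$ | None | Finite |
| Many arms | Condition 1, uniformly good families | Optimum $\sim\frac{\log^2K}{2g}\sum_{i:\theta_i<\theta^*}1/I(\theta_i,\theta^*)$ |
| Worst case | Gap at least $\Delta$ | Minimax $\sim c(\Delta)K\log^2K$ |

The sharp results are asymptotic in $K$, and the schemes are not tuned for practical sizes. When the inferior means fill several disjoint intervals, Theorem 4 still applies, but we have not determined the optimal constant.

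## Appendix I. Standard Facts

We use the inequalities of Hoeffding and Bernstein, Kakutani's fixed point theorem, and the following facts. For (F1) and (F2), see [17].

**(F1)** We have $\mathrm{Ch}_m(\cosh y)=\cosh my$. The absolute values of the coefficients of $\mathrm{Ch}_m$ sum to at most $3^m$. For even $m$, $\mathrm{Ch}_m\ge-1$ on $\mathbb R$. If $v\in\mathbb C$ is within $\epsilon$ of $[-1,1]$, then $|\mathrm{Ch}_m(v)|\le e^{m\sqrt{2\epsilon}}$. To see the last bound, write $v=\cos(x+\mathrm iy)$ and note that $2\cosh y=|v-1|+|v+1|\le2+2\epsilon$.

**(F2)** Let $R$ be a real polynomial of degree at most $m$ with $|R|\le M$ on $[a,b]$. Then $|R'|\le2m^2M/(b-a)$ on $[a,b]$. For $z>b$, we have $|R|\le Me^{m\,g(a,b;z)}$ on $[a,z]$.

**(F3)** A sum of independent Bernoulli variables has a log-concave mass function. If its mean is an integer, that integer is a mode [18].

**(F4)** If $r$ independent events each have probability at most $1/4$, then at least half of them occur with probability at most $e^{-r/8}$. The average of $n$ independent Bernoulli$(\theta)$ variables is at most $p<\theta$ with probability at most $e^{-nI(p,\theta)}$.

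**(F5)** We have $2(p-q)^2\le I(p,q)\le(\operatorname{logit}p-\operatorname{logit}q)^2/8$. For laws $\mathsf P,\tilde{\mathsf P}$ and any event $A$, data processing gives
$$I(\mathsf P,\tilde{\mathsf P})\ge\mathsf P(A)\log(1/\tilde{\mathsf P}(A))-\log2.$$
We use this inequality as in [19].

## Appendix II. Proof of Theorem 2

**Lemma 1.** $\mathsf EZ_k=p_k(C)$ and $\operatorname{Var}Z_k\le(k^3K)^k$.

*Proof.* Let $\kappa_j$ be the cumulants of $X$. The sum $\sum_re^{2\pi\mathrm ir/j}X_r$ has vanishing cumulants of orders below $j$, and its $j$th cumulant is $j\kappa_j$. Hence $\mathsf EW_j=\kappa_j$. Next,
$$\sum_k\frac{(-1)^{k-1}p_k}{k}y^k=\log\mathsf E(1+y)^X=\sum_j\kappa_j\frac{\log^j(1+y)}{j!}=\sum_k\frac{y^k}{k!}\sum_js(k,j)\kappa_j.$$
Comparing coefficients gives $\mathsf EZ_k=p_k$.

Hoeffding's inequality gives $\mathsf E|X-\mathsf EX|^{2j}\le2\,j!(K/2)^j\le(jK)^j$. For $j\ge2$, centering the $X_r$ does not change $W_j$. By Minkowski's inequality, $W_j$ has standard deviation at most $j^{-1}(j^3K)^{j/2}$. This bound also holds for $j=1$, and it increases with $j$. Since $\sum_j|s(k,j)|=k!$, the variance bound follows. ∎

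**Lemma 2.** If $\theta_J=\theta^*$, then Watch$(J)$ stops with probability at most $e^{-K}$. If $\theta_J\le\theta^*-\Delta$, its expected length is at most a finite $D(K,\Delta)$, with $\log D(K,\Delta)=O(\lambda^2)$ for fixed $\Delta$.

*Proof.* Consider an $l$-block and write $k=k_l$. By Lemma 1 and Chebyshev's inequality, $|\bar Z-p_k|\le(2l)^{-k}$ with probability at least $7/8$. On this event, $\max(\bar Z,0)^{1/k}$ is within $1/(2l)$ of $p_k^{1/k}$. Moreover,
$$0\le p_k^{1/k}-\theta^*\le K^{1/k}-1\le1/(2l).$$
The average reward of the block is within $1/l$ of $\theta_J$ with probability at least $7/8$.

If $\theta_J=\theta^*$, a block therefore objects with probability at most $1/4$. By (F4), the watch stops with probability at most
$$\sum_{l\ge1}\ \sum_{r\ge8(K+l+3)}e^{-r/8}\le e^{-K}.$$

If $\theta_J\le\theta^*-\Delta$, take $l=\lceil5/\Delta\rceil$. Each $l$-block objects with probability at least $3/4$. By (F4), the expected length is at most $D=n(l)\,(8(K+l+3)+9)$. ∎

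*Analysis of the scheme.* Let $\Delta$ be the smallest positive difference $\theta^*-\theta_i$. If there is none, then $L(C)=0$.

The passes through Algorithm 2 use fresh data. Let $p$ be the probability that a pass selects an inferior arm. Then $p<1$, because all means lie in $(0,1)$. A pass lasts forever with probability at least $(1-p)(1-e^{-K})$. Hence
$$L(C)\le\frac{K^2+pD(K,\Delta)}{(1-p)(1-e^{-K})}<\infty.$$
The same bound holds for every $C\in\mathbf C_K(\Delta)$. There Hoeffding's inequality gives $p\le Ke^{-K\Delta^2}$, so the right side is at most $2K^2$ for large $K$. ∎

## Appendix III. Proof of Theorem 3

We first construct the competing configurations.

**Lemma 3.** Assume Condition 1. Fix $z\in(\theta^*,1)$ and $\beta,\gamma>0$ with $\beta+\gamma<1$. Let $m=\lfloor\gamma\lambda/g(a,b;z)\rfloor$. For all large $K$ and every inferior arm $j$, there is a configuration $\tilde C$ such that:

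- arm $j$ has mean $z$, and the best arm of $C_K$ keeps its mean $\theta^*$;
- every other mean moves by at most $\delta=K^{-\beta}$;
- $p_k(\tilde C)=p_k(C_K)$ for $k\le m$.

*Proof.* Let $\mathcal I$ be the set of inferior arms other than $j$. For $v\in[-\delta,\delta]^{\mathcal I}$ and a real polynomial $Q$ of degree at most $m$, put
$$\ell_i(Q,v)=\int_0^1Q'(\theta_i+sv_i)\,ds.$$
We claim that
$$|Q(\theta_j)-Q(z)|\le\delta\sum_{i\in\mathcal I}|\ell_i(Q,v)|.\tag{1}$$

Let $M=\max_{[a,b]}|Q'|$. By (F2), the left side of (1) is at most $MK^\gamma$. Also by (F2), there is a subinterval of $[a,b]$ of length $(b-a)/(4m^2)$ on which $Q'$ has constant sign and $|Q'|\ge M/2$. For large $K$, its middle third is longer than both $\lambda^{-3}$ and $\delta$. That third contains $K^{1-o(1)}$ means $\theta_i$ with $i\in\mathcal I$, and each of them has $|\ell_i(Q,v)|\ge M/2$. So the right side of (1) is at least $MK^{1-\beta-o(1)}$, which proves the claim.

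Now define
$$\Gamma(v)=\Big\{w\in[-\delta,\delta]^{\mathcal I}:\ \sum_i\ell_i(Q,v)w_i=Q(\theta_j)-Q(z)\text{ whenever }\deg Q\le m\Big\}.$$
As $w$ ranges over the cube, the functionals $Q\mapsto\sum_i\ell_i(Q,v)w_i$ form a compact convex set. Its support function is the right side of (1). By separation, (1) implies that $\Gamma(v)$ is nonempty.

The map $\Gamma$ has convex values and a closed graph, so Kakutani's theorem gives $v\in\Gamma(v)$. Since $\ell_i(Q,v)v_i=Q(\theta_i+v_i)-Q(\theta_i)$, the means $\tilde\theta_i=\theta_i+v_i$ have the required properties. ∎

Next we bound the information in one round. Write $\pi_i(x)=\mathsf P_C(Y_t^i=1\mid X_t=x)$, and mark quantities under $\tilde C$ with a tilde. Call an integer $x$ *typical* if $|x-p_1(C)|\le\lambda^2\sqrt K$.

**Lemma 4.** Fix $\alpha>0$. Let $C,\tilde C\in[\alpha,1-\alpha]^K$ have equal power sums up to order $m$, where $m$ is of exact order $\lambda$. There is $\xi=\exp(-(\frac12-o(1))m\lambda)$ such that the following hold uniformly.

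(a) $I(G_C,G_{\tilde C})=O(\xi^2)$.

(b) For typical $x$ there is $s_x=o(1)$ such that, for all $i$, both $\operatorname{logit}\pi_i(x)-\operatorname{logit}\theta_i$ and $\operatorname{logit}\tilde\pi_i(x)-\operatorname{logit}\tilde\theta_i$ equal $s_x+O(1/K)$.

(c) If $\theta_i=\tilde\theta_i$ and $x$ is typical, then $I(\pi_i(x),\tilde\pi_i(x))=O(\xi^2)$.

(d) For all $i$ and $x$, $I(\pi_i(x),\tilde\pi_i(x))=O(K)$.

*Proof.* Write $G,\tilde G$ for the two mass functions and $\Phi,\tilde\Phi$ for their generating functions. We first show that
$$|\tilde G(x)/G(x)-1|\le\xi\qquad\text{for }|x-p_1(C)|\le2\lambda^2\sqrt K.\tag{2}$$

The tilted law $G(y)e^{sy}/\Phi(e^s)$ is again Poisson binomial, with all logits shifted by $s$. For $|s|\le1$, its variance is at least $cK$, where $c$ denotes positive constants depending only on $\alpha$. This variance is the derivative of the tilted mean. Hence the tilted mean equals $x$ at some $s_x=O(\lambda^2/\sqrt K)$, and $s_{x+1}-s_x=O(1/K)$.

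Put $r=e^{s_x}$. By (F3), $G(x)r^x/\Phi(r)\ge1/(K+1)$. Cauchy's formula then gives
$$|\tilde G(x)/G(x)-1|\le(K+1)\max_{|w|=r}|\tilde\Phi(w)-\Phi(w)|/\Phi(r).\tag{3}$$

Write $w=re^{\mathrm iu}$ with $|u|\le\pi$. If $|u|\le\lambda^2/\sqrt K$, then $|w-1|\le\rho$ for some $\rho=O(\lambda^2/\sqrt K)$. The expansion $\log\Phi(w)=\sum_k(-1)^{k-1}p_k(w-1)^k/k$ gives
$$|\log\tilde\Phi(w)-\log\Phi(w)|\le2K\rho^{m+1}.$$
Thus $|\tilde\Phi(w)-\Phi(w)|\le4K\rho^{m+1}\Phi(r)$. In particular, $\tilde\Phi(r)\le2\Phi(r)$.

For the remaining $u$, apply $|1-p+pe^{\mathrm iu}|\le e^{-p(1-p)(1-\cos u)}$ to the tilted parameters. This bounds both $|\Phi(w)|/\Phi(r)$ and $|\tilde\Phi(w)|/\tilde\Phi(r)$ by $e^{-c\lambda^4}$. The right side of (3) is therefore $O(K^2\rho^{m+1}+Ke^{-c\lambda^4})$, which proves (2).

For (a), write $I(G,\tilde G)=\sum_x[G\log(G/\tilde G)-G+\tilde G](x)$. By (2), a typical $x$ contributes at most $\xi^2G(x)$. Any other $x$ contributes at most $K\log(1/\alpha)G(x)+\tilde G(x)$. The two laws have the same mean, so each gives the atypical values mass at most $2e^{-2\lambda^4}$. This proves (a).

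If $X_t$ is the total of an independent copy, then $\pi_i(x)=\theta_i$ and (b)–(d) are immediate, with $0$ in place of $s_x$. Otherwise, let $G_i$ be the law of the total without arm $i$, and put
$$R(x)=\frac{G(x-1)}{G(x)},\qquad R_i(x)=\frac{G_i(x-1)}{G_i(x)}.$$
Then
$$\operatorname{logit}\pi_i(x)=\operatorname{logit}\theta_i+\log R_i(x).\tag{4}$$

By log-concavity, $R_i$ is nondecreasing. Since $G(x)=(1-\theta_i)G_i(x)+\theta_iG_i(x-1)$, the ratio $R(x)$ lies between $R_i(x-1)$ and $R_i(x)$. Consequently $R(x)\le R_i(x)\le R(x+1)$, and likewise under $\tilde C$. The mode property in (F3) gives $R(x)\le e^{s_x}\le R(x+1)$. Therefore
$$e^{s_{x-1}}\le R(x)\le R(x+1)\le e^{s_{x+1}}.$$
By (2), $\tilde R=(1+O(\xi))R$ at $x$ and at $x+1$. So $\log R_i(x)$ and $\log\tilde R_i(x)$ both equal $s_x+O(1/K)$, and (b) follows from (4).

If $\theta_i=\tilde\theta_i$, the other $K-1$ arms also have matching power sums. The proof of (2) then applies to $G_i$ and $\tilde G_i$. Now (4) and (F5) give (c).

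Finally, for $0<x<K$, both $\tilde\pi_i(x)$ and $1-\tilde\pi_i(x)$ are at least $\alpha^K$. For $x\in\{0,K\}$ the two conditional laws agree. This gives (d). ∎

*Proof of Theorem 3.* Write $C=C_K$, $z=\theta^*+\Delta$ and $g=g(a,b;z)$. Fix a small $\epsilon>0$ and an inferior arm $j$. Take $\tilde C$ from Lemma 3 with
$$\gamma=\tfrac12(1-\epsilon),\qquad\beta=\tfrac12+\tfrac\epsilon4.$$
For large $K$ we have $\tilde C\in\mathbf C_K(\Delta)$, and Lemma 4 applies with $\alpha=\min(a/2,1-z)$.

Let $t_1=\lfloor e^{(1-\epsilon)m\lambda}\rfloor$, and consider $e^{\epsilon\lambda^2}\le t\le t_1$. We may assume that $\mathsf E_C\{T_{inf}(t)\}\le K\lambda^3$, since otherwise the bound holds at this $t$.

By the chain rule, the information between the two laws of the first $t$ rounds is
$$\mathcal K=t\,I(G_C,G_{\tilde C})+\mathsf E_C\sum_{\tau\le t}I\big(\pi_{\phi_\tau}(X_\tau),\tilde\pi_{\phi_\tau}(X_\tau)\big).$$
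We bound the contributions using Lemma 4.

- By (a), (c) and (d), the first term, the atypical rounds and the pulls of the best arm of $C$ contribute $O(t\xi^2+tKe^{-2\lambda^4})=o(1)$.
- By (b) and (F5), a typical pull of an inferior arm other than $j$ contributes $O(\delta^2)$. These pulls contribute $O(K^{-\epsilon/2}\lambda^3)=o(1)$ in total.
- By (b), a typical pull of arm $j$ contributes $I(\theta_j,z)+o(1)$.

Hence
$$\mathcal K\le(I(\theta_j,z)+o(1))\,\mathsf E_C\{T_j(t)\}+o(1).$$

Let $A$ be the event that the best arm of $C$ receives at least $t/2$ of the first $t$ pulls. That arm is inferior under $\tilde C$. Markov's inequality gives $\mathsf P_C(A)=1-o(1)$ and $\mathsf P_{\tilde C}(A)\le2e^{o(\lambda^2)}/t$. By (F5), $\mathcal K\ge(1-o(1))\log t$. Thus, uniformly in $j$ and $t$,
$$\mathsf E_C\{T_j(t)\}\ge(1-o(1))\frac{\log t}{I(\theta_j,z)}.$$
Summing over $j$ gives the bound in this range of $t$.

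For $t<e^{\epsilon\lambda^2}$, we have $B_t=O(\epsilon K\lambda^2)$. For $t>t_1$, use the monotonicity of $T_{inf}$ and $\log t_1\sim(1-\epsilon)^2\lambda^2/(2g)$. Since $a(C_K)\to a$ and $b(C_K)\to b$, the first claim holds for all $t$ with error $(O(\epsilon)+o(1))K\lambda^2$. Let $\epsilon\to0$.

The second claim follows by letting $\Delta\to0$, because $B_t(C_K,z)/(K\lambda^2)$ is continuous at $z=\theta^*$, uniformly in $t$ and $K$. ∎

## Appendix IV. Proof of Theorem 4

The length of Stages 1 and 2 is bounded by a function of $K$. So $L(C)<\infty$ follows from Lemma 2 and Theorem 2.

From now on, $C\in\mathbf C_K(\Delta)$ and $K$ is large in terms of $\Delta$. We use repeatedly that $K^\eta$ exceeds every fixed power of $\lambda$.

Suppose Stage 1 does not give up. Then $4\eta\le\hat b-\hat a\le2$ and $g(\hat a,\hat b;\hat z)\ge\operatorname{arccosh}(1+\eta)\ge\sqrt\eta$. Also $I(\hat\theta_i+2\eta,\hat z)\ge2\eta^2$. Hence
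$$2\le m\le\lambda/\sqrt\eta,\qquad1+\log H\le\lambda^3,\qquad n_i(H)\le\lambda^3.\tag{5}$$

Stage 1 fixes the whole schedule of Stage 2. We define all Stage 2 statistics from this schedule, whether or not the scheme completes it. Given Stage 1, the scheduled rounds are independent and have their unconditional laws. No step below needs the reward and the side observation of the same round to be independent.

Let $\mathcal O$ be the set of arms with $|\hat\theta_i-\theta_i|>\eta$. Each arm belongs to $\mathcal O$ independently, with probability at most $q=2e^{-2n_0\eta^2}\le e^{-\lambda^{7/5}}$. Therefore
$$\mathsf P(\mathcal O\ne\emptyset)\le Kq,\qquad\mathsf P(|\mathcal O|\ge\lambda^2)\le(Kq)^{\lambda^2}\le e^{-\lambda^3}.\tag{6}$$

**Lemma 5.** Given any outcome of Stage 1 that does not give up, with probability at least $1-2e^{-\lambda^3}$,
$$\Big|V-U-\sum_{i\in\mathcal O\setminus\{J\}}\big(Q(\theta_i)-\bar u_i\big)\Big|\le3K^{1/2+\eta}.\tag{7}$$

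*Proof.* Consider $V$ first. The affine map inside $Q$ has coefficients of total absolute value at most $1/\eta$. By (F1), $\sum_k|c_k|\le(3/\eta)^m$. Lemma 1 and (5) give $\mathsf EZ=\sum_{i\ne J}Q(\theta_i)$ and
$$\operatorname{Var}Z\le4(3/\eta)^{2m}(m^3K)^m\le\lambda^{4m}K^m.$$
Each group contains at least $H/(10m\lambda^3)\ge4\lambda^{4m}K^m$ runs. Its average is therefore within $1$ of $\mathsf EZ$ with probability at least $3/4$. By (F4), $|V-\mathsf EZ|\le1$ except with probability $e^{-\lambda^3}$.

Now take $i\notin\mathcal O\cup\{J\}$, so that $\theta_i\in[\hat a,\hat b]$. Let $Y_1,\dots,Y_{n_0}$ be the rewards that define $u_i$. Then
$$u_i=\sum_{k=0}^m\frac{Q^{(k)}(\theta_i)}{k!}\binom{n_0}k^{-1}\sum_{|A|=k}\ \prod_{r\in A}(Y_r-\theta_i).$$
To see this, read $\binom{S_i}{k}$ as the $k$th elementary symmetric polynomial in the $Y_r$. Both sides are then symmetric multi-affine polynomials that equal $Q(y)$ when all arguments equal $y$, and this property determines such a polynomial.

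The products in the expansion are orthogonal. Hence $\mathsf Eu_i=Q(\theta_i)$ and
$$\mathsf Eu_i^2\le\sum_{k=0}^m\Big(\frac{Q^{(k)}(\theta_i)}{k!}\Big)^2\Big(\frac m{4n_0}\Big)^k.$$
Put $\varrho=\lambda^{-1/5}$, so that $m/n_0\le\varrho^2$. On the complex disc of radius $\varrho$ about $\theta_i$, (F1) and (5) give
$$|Q|\le e^{m\sqrt{\varrho/\eta}}\le e^{\lambda^{9/10}/\eta}.$$
Cauchy's estimate then yields $\mathsf Eu_i^2\le\frac43e^{2\lambda^{9/10}/\eta}\le K^\eta$.

Clipping changes each mean by at most $\mathsf Eu_i^2/\sqrt K$, so the total bias over these arms is at most $K^{1/2+\eta}$. The centered $\bar u_i$ are independent and bounded by $2\sqrt K$, and their variances sum to at most $K^{1+\eta}$. By Bernstein's inequality, their sum exceeds $K^{1/2+\eta}$ in absolute value with probability at most $2e^{-0.3K^\eta}\le e^{-\lambda^3}$. Combining the three error terms gives (7). ∎

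*Analysis of the scheme.* Stage 1 uses $Kn_0+K=o(K\lambda^2)$ pulls. We divide the remaining inferior pulls into three classes.

**1) Pulls after giving up.** Let $\mathcal A$ be the event that $\mathcal O=\emptyset$ and $|\bar\theta-\theta_J|\le\eta$. Then $\mathsf P(\mathcal A^c)\le Kq+2e^{-2K\eta^2}$.

On $\mathcal A$, arm $J$ is the best arm and $\hat z-\hat b\ge\Delta-5\eta\ge\eta$. So line 2 does not give up. Line 5 gives up only if, for some $i$ and some $n_0\le n\le\lambda^3$, the first $n$ Stage 2 rewards of arm $i$ average more than $\theta_i+\eta$. This has probability at most $K\lambda^3q$. By Lemmas 5 and 2, line 6 gives up with probability at most $2e^{-\lambda^3}+e^{-K}$.

The scheme thus gives up with probability $o(K^{-2})$. By Theorem 2, this class contributes $o(1)$.

**2) Pulls of an inferior $J$ in Stages 2 and 3.** The event $\bar\theta>\theta_J+\eta$ has probability at most $e^{-2K\eta^2}$. It contributes at most $e^{-2K\eta^2}(e^{\lambda^3}+D(K,\Delta))=o(1)$.

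Suppose instead that $\bar\theta\le\theta_J+\eta$, that $J$ is inferior, and that Stage 1 does not give up. Let $i^*$ be the best arm. Since $d\le\Delta$,
$$\theta^*\ge\theta_J+d\ge\hat z>\hat b\ge\hat\theta_{i^*}+2\eta.\tag{8}$$
The $s$th Stage 2 pull of $J$ occurs only if $n_{i^*}(s)$ rewards of $i^*$ average at most $\hat\theta_{i^*}+2\eta$. By (F4) and (8), this has probability at most $1/s$. Stage 2 therefore contributes at most $1+\log H\le\lambda^3$.

For Stage 3, (8) shows that $i^*\in\mathcal O$ and that $Q(\theta^*)\ge Q(\hat z)\ge\frac12K^{1/2+3\eta}$. Since $m$ is even, $Q\ge-1$ on $\mathbb R$. If $|\mathcal O|<\lambda^2$ and (7) holds, then
$$V-U\ge\tfrac12K^{1/2+3\eta}-\lambda^2(1+\sqrt K)-3K^{1/2+\eta}>K^{1/2+2\eta},$$
and the watch is not started. By (6) and Lemmas 5 and 2, Stage 3 contributes at most $3e^{-\lambda^3}D(K,\Delta)=o(1)$.

**3) Pulls of arms $i\ne J$ in Stage 2.** By time $t$ the loop index is at most $t$. So there are at most $\sum_{i\ne J}n_i(\min(t,H))$ such pulls. By (5), the event $\mathcal A^c$ contributes at most $K\lambda^3\mathsf P(\mathcal A^c)=o(1)$.

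Put $z=\min(\theta^*+d,1)$. On $\mathcal A$, the numbers $\hat a$, $\hat b$, $\hat z$ and $\hat\theta_i+2\eta$ are within $3\eta$ of $a(C)$, $b(C)$, $z$ and $\theta_i$, respectively. The functions $1/g(x,y;w)$ and $1/I(y,w)$ are continuous on the respective compact sets
$$\{-1\le x\le y\le w-\Delta/2,\ w\le1\}\qquad\text{and}\qquad\{0\le y\le w-\Delta/2,\ w\le1\}.$$
They are therefore bounded and uniformly continuous there. It follows that, uniformly in $C$ and $i$,
$$\log H=\frac{\lambda^2}{2g(a(C),b(C);z)}+o(\lambda^2),\qquad\frac1{I(\hat\theta_i+2\eta,\hat z)}=\frac1{I(\theta_i,z)}+o(1).$$
This class contributes at most $B_t(C,z)+o(K\lambda^2)$, uniformly in $t$.

Adding the three classes proves the bound. Since $B_\infty=O(K\lambda^2)$ on $\mathbf C_K(\Delta)$, the scheme with $d=0$ is uniformly good. ∎

## Appendix V. Proof of Theorem 5

*Upper bound.* Use Algorithm 3 with $d=\Delta$. If $\theta^*+\Delta\ge1$, the main term in Theorem 4 vanishes. Otherwise put $b=\theta^*-\Delta$ and $z=b+2\Delta$. All inferior means lie in $(0,b]$, so
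$$g(a(C),b(C);z)\ge g(0,b;z)=\operatorname{arccosh}(1+4\Delta/b),\qquad I(\theta_i,z)\ge I(b,z).$$
Hence $B_\infty(C,z)\le c(\Delta)K\lambda^2$.

*Lower bound.* For each $K$, take a rule within $1$ of the minimax value. By the upper bound, this family is good at gap $\Delta$.

Fix $0<a<b<1-2\Delta$. Let $C_K$ have one mean equal to $b+\Delta$, a further $\lceil K/\lambda\rceil$ means equally spaced in $[a,b]$, and all remaining means equal to $b$. Then $C_K\in\mathbf C_K(\Delta)$ and Condition 1 holds. Theorem 3 gives
$$L(C_K)\ge\frac{(1-o(1))K\lambda^2}{2g(a,b;b+2\Delta)\,I(b,b+2\Delta)}.$$
Let $a\downarrow0$ and take the supremum over $b$.

*Small gaps.* We have
$$I(b,b+2\Delta)=\int_b^{b+2\Delta}\frac{y-b}{y(1-y)}\,dy.$$
By the mean value theorem, $\Delta^2/I(b,b+2\Delta)\to b(1-b)/2$ uniformly in $b$. Also $\sqrt\Delta/\operatorname{arccosh}(1+4\Delta/b)\to\sqrt{b/8}$. This convergence is uniform because the functions are monotone in $b$ and the limit is continuous on $[0,1]$. Multiplying the two limits and dividing by $2$ gives the stated constant. ∎
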